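# The Classical Capacity Region of Phase-Insensitive Bosonic Gaussian Channels with Unreliable Entanglement Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender who distributes entanglement over an optical link without feedback cannot tell whether it arrived. In the model of Pereg, Deppe, and Boche, she transmits at a guaranteed rate, and at an excess rate that is decoded only if the entanglement is present. The general description of this tradeoff is a regularized formula. We determine the classical capacity region in closed form for the thermal-loss, amplifier, and additive-noise channels under a mean photon-number constraint, at every transmissivity, gain, and noise level. Displaced two-mode squeezed states achieve the whole region, and time division is optimal only for the noiseless channel. The region is additive when these channels are used together with an arbitrary finite-dimensional channel. The converse rests on a sharp inequality for the entropies of the input, the output, and the environment. We prove it along a heterodyne measurement flow, using a monogamy inequality for quantum Fisher information.

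## I. Introduction

Entanglement shared in advance can raise the classical capacity of a quantum channel [2], and the gain has been observed on a lossy and noisy optical link [3]. The entanglement must itself be distributed, however, and the photons that carry it may be absorbed. Without a return link, the sender does not learn whether this has happened.

Pereg, Deppe, and Boche [1] proposed a coding model for this situation. Alice encodes two messages, at rates $R$ and $R'$. Bob must always recover the first, and he must recover the second if the entanglement has reached him. For finite-dimensional channels, they described the achievable pairs by a regularized formula. They also showed that time division between assisted and unassisted coding is optimal for a noiseless qubit, and can be suboptimal for a noisy one. The regularization cannot be removed in general, since the Holevo information is not additive [4]. Pereg [5] removed it for finite-dimensional entanglement-breaking channels.

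These results do not give the tradeoff for the optical channels that motivated the model. There, the two corner points are known [6], [7]. A converse between them must account for non-Gaussian codewords that are entangled both across channel uses and with the receiver.

In this paper, we determine the region for every phase-insensitive bosonic Gaussian channel, that is, for thermal loss, amplification, and additive noise. The optimal code divides the photon budget. Out of $P$ photons per mode, Alice spends $N$ on her half of a two-mode squeezed state, which carries the excess message. She spends the other $P-N$ on a displacement, which carries the guaranteed message. We also show that nothing is gained by coding jointly over these channels and any finite-dimensional channel.

The analysis reduces to minimizing
$$\kappa H(B^n)+H(E^n)-H(A^n),\qquad \kappa>0,$$
where $A^n$ is the input, $B^n$ the output, and $E^n$ the complete environment. We mix the input gradually with thermal light, and measure the discarded beam by heterodyne detection. The expected value of the functional then changes at a rate that involves a one-parameter family of Fisher informations on $A$, $B$, and $E$. Data processing compares $B$ and $E$ with $A$ one at a time, which does not determine the sign of this rate. We use the fact that observables of $B$ commute with those of $E$ to obtain a joint comparison, and this does determine the sign.

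## II. Definitions and Related Work

### A. Notation and Information Measures

Logarithms are natural and rates are in nats. We write $H$ for the von Neumann entropy, $a$ for an annihilation operator, and $D(\xi)=e^{\xi a^\dagger-\bar\xi a}$ for a displacement. The thermal state $\sigma_N$ has mean photon number $N$ and entropy
$$g(N)=(N+1)\log(N+1)-N\log N .$$
On finitely many modes together with a finite-dimensional system, $H$ is finite and continuous on each set of states with bounded mean photon number [20]. An integral without limits is taken over $s\in(0,1)$.

For a channel $\mathcal K$ with complementary channel $\mathcal K^c$, define
$$I(\rho,\mathcal K)=H(\rho)+H(\mathcal K(\rho))-H(\mathcal K^c(\rho)),$$
$$\Phi^\kappa_{\mathcal K}(\rho)=\kappa H(\mathcal K(\rho))+H(\mathcal K^c(\rho))-H(\rho).$$
For a finite-dimensional channel $\mathcal M$, let $\check\Phi^\kappa_{\mathcal M}(\rho)$ be the minimum of $\sum_xp_x\Phi^\kappa_{\mathcal M}(\rho_x)$ over finite ensembles with average $\rho$. By compactness and Carathéodory's theorem, the minimum is attained, and $\check\Phi^\kappa_{\mathcal M}$ is convex and lower semicontinuous.

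### B. Bosonic Gaussian Channels

A *phase-insensitive channel* $\mathcal N$ has a gain $\tau>0$ and a noise level $\nu\ge\max\{0,\tau-1\}$. Its output mode is
$$b=\sqrt\tau\,a+\sqrt\theta\,v_1+\sqrt\nu\,v_2^\dagger,\qquad \theta=1+\nu-\tau, \tag{1}$$
where $v_1$ and $v_2$ are in the vacuum. The cases $\tau<1$, $\tau>1$, and $\tau=1$ are thermal loss, amplification, and additive noise. The channel is noiseless if $(\tau,\nu)=(1,0)$. It is entanglement breaking if and only if $\theta\ge1$.

The input $\sigma_N$ gives the output $\sigma_{N_B}$, with $N_B=\tau N+\nu$. The entropies of the output and of the environment are then [6]
$$h_B(N)=g(N_B),\qquad h_E(N)=g\Big(\frac{d-1+N-N_B}2\Big)+g\Big(\frac{d-1-N+N_B}2\Big),$$
where $d=\sqrt{(N+N_B+1)^2-4\tau N(N+1)}$. We write
$$\varphi^\kappa(N)=\Phi^\kappa_{\mathcal N}(\sigma_N)=\kappa h_B(N)+h_E(N)-g(N).$$

### C. Coding with Unreliable Assistance

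We use the model of [1], with a photon constraint added.

**Definition 1.** A code of length $n$ has message sets of sizes $\lceil e^{nR}\rceil$ and $\lceil e^{nR'}\rceil$, a shared state $\Psi_{G_AG_B}$ on separable Hilbert spaces, and an encoding channel $G_A\to A^n$ for each message pair $(m,m')$. It has two decoders. The first measures $B^n$ and estimates $m$. The second measures $B^nG_B$ and estimates $(m,m')$. The mean photon number of $A^n$, averaged over the messages, must not exceed $nP$.

A pair $(R,R')$ is achievable if the maximal error probabilities of both decoders tend to zero along a sequence of such codes. The capacity region $\mathcal C(\mathcal N,P)$ is the closure of the set of achievable pairs. For a finite-dimensional channel there is no photon constraint, and we write $\mathcal C(\mathcal M)$.

These regions are convex, by concatenation of codes, and closed under decreasing either rate. They are also closed under $(R,R')\mapsto(0,R+R')$, since a guaranteed message can be declared excess.

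### D. Related Work

For a finite-dimensional channel, the region $\mathcal C(\mathcal M)$ is the regularization of the pairs satisfying $R\le I(X;B)$ and $R'\le I(A_1;B|X)$. Here the input is obtained by applying an $X$-dependent channel to the part $A_0$ of a state on $A_0A_1$ [1]. Given an ensemble $\{p_x,\rho_x\}$ of inputs to $\mathcal M^{\otimes n}$, take this state to be a product of purifications of the $\rho_x$, and let the encoder select the $x$th factor. This shows that
$$\frac1n\Big(I(X;B^n),\ \sum_xp_xI(\rho_x,\mathcal M^{\otimes n})\Big)\in\mathcal C(\mathcal M). \tag{2}$$

For phase-insensitive channels, the unassisted capacity is $C=h_B(P)-h_B(0)$ [7]. With reliable assistance, the capacity is $C_{\rm EA}=g(P)+h_B(P)-h_E(P)$ [6]. The ensemble of displaced two-mode squeezed states that we use was introduced for other tradeoffs by Wilde, Hayden, and Guha [8].

Thermal states minimize the output entropy at fixed input entropy for one mode [9], and for many modes in the entanglement-breaking range [10]. The recent proof of the entropy photon-number inequality [11] gives this for any number of uses of a thermal-loss channel. Further results on Gaussian optimizers appear in [12], [13]. The complement of a pure-loss channel ($\nu=0$) is again a pure-loss channel, so that case of Theorem 1 below can also be deduced from [11]. When $\nu,\theta>0$, the environment consists of two correlated modes, and we know of no earlier bound on its entropy that yields the region.

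Our proof borrows several ideas. König and Smith [14] proved quantum entropy inequalities by integrating Fisher information along a flow. The expression of entropy production through a twisted commutator appears in the work of Carlen and Maas [15], and is also used in [11]. Conditioning on a growing Gaussian record is the method of stochastic localization [16]. The Fisher informations that we use are standard monotone metrics [17]. The additional ingredients here are Lemma 5 and its application to the heterodyne flow.

## III. Results

### A. Capacity Region

Define
$$\mathcal R(\mathcal N,P)=\bigcup_{0\le N\le P}\left\{(R,R'):\ \begin{array}{l}0\le R\le h_B(P)-h_B(N)\\[2pt] 0\le R'\le g(N)+h_B(N)-h_E(N)\end{array}\right\}. \tag{3}$$

**Theorem 1.** *For every phase-insensitive channel $\mathcal N$ and every $P>0$,*
$$\mathcal C(\mathcal N,P)=\mathcal R(\mathcal N,P).$$

The next theorem covers a link with several frequency bands, used alongside a channel that need not be Gaussian.

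**Theorem 2.** *Let $\mathcal N_1,\dots,\mathcal N_L$ be phase-insensitive channels with a total budget of $P$ photons per use, and let $\mathcal M$ be any finite-dimensional channel. Then*
$$\mathcal C(\mathcal N_1\otimes\dots\otimes\mathcal N_L\otimes\mathcal M,P)=\bigcup_{P_1+\dots+P_L\le P}\Big(\mathcal R(\mathcal N_1,P_1)+\dots+\mathcal R(\mathcal N_L,P_L)+\mathcal C(\mathcal M)\Big),$$
*where $P_l\ge0$ and the sums of regions are Minkowski sums.*

Both theorems are proved in Appendix C.

**Example 1.** Take $\tau=0.8$, $\nu=0.1$, and $P=1$. This thermal-loss channel is not entanglement breaking. It has $C\approx0.979$ and $C_{\rm EA}\approx1.598$. The choice $N=1/4$ gives the optimal pair $(R,R')\approx(0.612,0.702)$. At the same guaranteed rate, time division with constant power gives $R'\approx0.599$.

### B. Entropy Inequality

For $N>0$ and $0<s<1$, define the weights
$$f_A(s)=\frac1{N+s},\qquad f_B(s)=\frac\tau{N_B+s},\qquad f_E(s)=\frac1{N+s+q(s)},\qquad q(s)=\frac{\tau s(1-s)}{\theta(1-s)+\nu s}, \tag{4}$$
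with $f_E=0$ for the noiseless channel. We have
$$g'(N)=\int f_A,\qquad h_B'(N)=\int f_B,\qquad h_E'(N)=\int f_E. \tag{5}$$
The first two identities are immediate, and the third is shown in Appendix B. Thus $N$ is a stationary point of $\varphi^\kappa$ exactly when $\kappa$ equals
$$\kappa(N)=\frac{\int(f_A-f_E)}{\int f_B}>0 .$$

**Theorem 3.**

*(a) Let $\mathcal K=(\mathcal N_1\otimes\dots\otimes\mathcal N_L)^{\otimes n}\otimes\mathcal M$, where the $\mathcal N_l$ are phase-insensitive and $\mathcal M$ is finite-dimensional with input $A'$. Let $\{p_x,\rho_x\}$ be a finite input ensemble. Suppose that its average $\rho$ has total mean photon number at most $nP_l$ on the $n$ copies of $\mathcal N_l$, where $P_l>0$. Then, for every $\kappa>0$,*
$$\sum_xp_x\Phi^\kappa_{\mathcal K}(\rho_x)\ \ge\ n\sum_{l=1}^L\ \min_{0\le N\le P_l}\varphi_l^\kappa(N)+\check\Phi^\kappa_{\mathcal M}(\rho_{A'}).$$

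*(b) For every phase-insensitive channel and every $N>0$, the function $\varphi^{\kappa(N)}$ attains its minimum over $[0,\infty)$ at $N$.*

The proof is given in Appendix B.

**Corollary 4.** *For the noiseless channel, time division is optimal. For every other phase-insensitive channel, time division between unassisted coding and fully assisted coding achieves no boundary point of (3) with $R,R'>0$, even if the two parts use different powers.*

*Proof.* For the noiseless channel, $h_B=g$ and $h_E=0$, so (3) is the triangle $2R+R'\le2g(P)$.

For any other channel, $q\le\tau/\max\{\theta,\nu\}$, and hence $\kappa(N)\to0$ as $N\to\infty$. Applying Theorem 3(b) at two points $N,N'$ and adding the inequalities gives
$$[\kappa(N)-\kappa(N')]\,[h_B(N')-h_B(N)]\ge0 .$$
So $\kappa(\cdot)$ is nonincreasing. It is real analytic and not constant, so it is strictly decreasing. The derivative of $\varphi^{\kappa(N)}$ at $N'$ is $h_B'(N')[\kappa(N)-\kappa(N')]$. Therefore $N$ is its only minimizer.

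Fix $0<N<P$ and put $\kappa=\kappa(N)$. The corresponding boundary point satisfies $(1+\kappa)R+R'=(1+\kappa)h_B(P)-\varphi^\kappa(N)$. Time division with $R>0$ has an assisted fraction $\lambda<1$ and powers satisfying $(1-\lambda)P_0+\lambda P_1\le P$. It gives
$$(1+\kappa)R+R'\le(1-\lambda)\big[(1+\kappa)h_B(P_0)-\varphi^\kappa(0)\big]+\lambda\big[(1+\kappa)h_B(P_1)-\varphi^\kappa(P_1)\big].$$
This is strictly smaller, because $h_B$ is concave and increasing and $\varphi^\kappa(0)>\varphi^\kappa(N)$. ∎

**Remark 1.** The proofs use no earlier theorem on minimum output entropy. The case $R'=0$ of Theorem 1 therefore gives another proof of the capacity formula of [7].

## IV. Summary and Discussion

We have found the classical capacity region with unreliable entanglement assistance for all phase-insensitive Gaussian channels. Its boundary is traced by one parameter, the number $N$ of photons that are entangled with the receiver.

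### A. The Cost of Reliability

At the boundary point with parameter $N\in(0,P)$, the guaranteed rate falls short of $C$ by $g(\tau N+\nu)-g(\nu)$. For any channel other than the noiseless one, (4) and (5) show that the total rate falls short of $C_{\rm EA}$ by
$$0<C_{\rm EA}-(R+R')=\int_N^P\big[g'(x)-h_E'(x)\big]\,dx\le\frac{\tau}{N\max\{\theta,\nu\}} .$$
A positive guaranteed rate thus always costs some total rate. However, both shortfalls are bounded independently of $P$, while the capacities grow like $\log P$. If $N$ grows slowly with $P$, Alice can guarantee a fraction of $C$ that tends to one, at a loss in total rate that tends to zero.

### B. Open Problems

Our argument needs $H(E)$ and $H(A)$ to have equal and opposite coefficients, as they do in this model. It does not treat a limited supply of entanglement, for which the coefficients differ. We have also not treated phase-sensitive channels, the strong converse, or the quantum capacity region of [1]. Lemma 5 holds for every channel, but the identities that lead to it are specific to bosonic modes. In particular, our results do not determine the region of the qubit depolarizing channel outside the entanglement-breaking range settled in [5].

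## Appendix A. Information-Theoretic Tools

### A. Monogamy of Fisher Information

For trace-class operators $\rho\ge0$ and $X$, and $0<s<1$, define
$$J_s(X|\rho)=\sup_Z\Big\{2\operatorname{Re}\operatorname{Tr}Z^\dagger X-\operatorname{Tr}\rho\big[(1-s)Z^\dagger Z+sZZ^\dagger\big]\Big\},$$
where $Z$ ranges over bounded operators. If $\rho=\sum_jp_j|j\rangle\langle j|$ is faithful, optimizing each matrix entry gives
$$J_s(X|\rho)=\sum_{j,l}\frac{|X_{jl}|^2}{sp_j+(1-s)p_l}. \tag{6}$$
Hence $(1-s)J_s$ is nonincreasing in $s$, and $J_s(X^\dagger|\rho)=J_{1-s}(X|\rho)$. Moreover, with $X^\circ=X-\rho\operatorname{Tr}X/\operatorname{Tr}\rho$,
$$J_s(X|\rho)=J_s(X^\circ|\rho)+|\operatorname{Tr}X|^2/\operatorname{Tr}\rho . \tag{7}$$

Let $V:A\to B\otimes E$ be an isometry. Write $X^A=X$, and let $X^B$ and $X^E$ be the marginals of $VXV^\dagger$. Use the same notation for $\rho$, and put $J^S_s=J_s(X^S|\rho^S)$.

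**Lemma 5.** *Let $0<r<1$, and let $\eta,\theta>0$ satisfy $\eta+\theta=1$. Then*
$$\eta J^B_{\eta r}+\theta J^E_{\theta r}\le J^A_r,\qquad J^E_r\le J^A_r .$$

*Proof.* Write $Q_s(U)=(1-s)U^\dagger U+sUU^\dagger=U^\dagger U+s[U,U^\dagger]$. Take bounded operators $Z$ on $B$ and $W$ on $E$, and set $U=\eta Z+\theta W$. Convexity gives $U^\dagger U\le\eta Z^\dagger Z+\theta W^\dagger W$. Since $Z$ and $W$ act on different tensor factors,
$$[U,U^\dagger]=\eta^2[Z,Z^\dagger]+\theta^2[W,W^\dagger].$$
Therefore $Q_r(U)\le\eta Q_{\eta r}(Z)+\theta Q_{\theta r}(W)$. Also $Q_r(V^\dagger UV)\le V^\dagger Q_r(U)V$, because $VV^\dagger\le\mathbb 1$. Use $V^\dagger UV$ as a test operator for $J^A_r$, and take the supremum over $Z$ and $W$. The second inequality follows in the same way from $U=W$. ∎

### B. Regular States

We first work with a dense class of states on which the entropy can be differentiated. Let $\sigma=\bigotimes_{i=1}^k\sigma_{N_i}$ with all $N_i>0$. Put $\hat\sigma=\sigma\otimes\mathbb 1$, where the last factor is finite-dimensional. For $z\in\mathbb C^k$, define $\sigma[z]$ by
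$$\operatorname{Tr}\sigma[z]D(\xi)=e^{-\sum_i(\xi_i\bar z_i+\bar\xi_iz_i)}\operatorname{Tr}\sigma D(\xi). \tag{8}$$
The characteristic function of the two-mode squeezed vacuum shows that $\sigma[z]$ is a positive multiple of $\sigma^{1/2}D(\zeta)\sigma^{1/2}$, where $\zeta_i=z_i/\sqrt{N_i(N_i+1)}$. Thus $\sigma[z]$ is smooth in $z$ in trace norm, has trace one, and satisfies $\sigma[z]^\dagger=\sigma[-z]$.

Define
$$\nabla_iY=(N_i+1)a_iY-N_iYa_i,$$
$$\mathcal L_iY=(N_i+1)\big(a_iYa_i^\dagger-\tfrac12\{a_i^\dagger a_i,Y\}\big)+N_i\big(a_i^\dagger Ya_i-\tfrac12\{a_ia_i^\dagger,Y\}\big).$$
Then
$$\nabla_i\sigma[z]=z_i\sigma[z],\qquad \mathcal L_i\sigma[z]=\frac d{du}\sigma[z_1,\dots,e^{-u/2}z_i,\dots,z_k]\Big|_{u=0}. \tag{9}$$
The first identity follows from $\sqrt{N_i+1}\,a_i\sigma^{1/2}=\sqrt{N_i}\,\sigma^{1/2}a_i$ and $[a_i,D(\zeta)]=\zeta_iD(\zeta)$. The second follows from (8), because $e^{u\mathcal L_i}$ is the loss channel with transmissivity $e^{-u}$ and environment $\sigma_{N_i}$.

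Call an operator $\rho$ *regular* if it is a finite sum $\sum_z\sigma[z]\otimes T_z$ and
$$c_1\hat\sigma\le\rho\le c_2\hat\sigma\qquad\text{for some }c_1,c_2>0. \tag{10}$$
Self-adjointness gives $T_{-z}=T_z^\dagger$, so
$$\nabla_i\rho=\sum_zz_i\,\sigma[z]\otimes T_z,\qquad(\nabla_i\rho)^\dagger=-\sum_z\bar z_i\,\sigma[z]\otimes T_z . \tag{11}$$

**Lemma 6.** *Every state with finite mean photon number is a trace-norm limit of regular states, with convergence of the mean photon number of each mode.*

*Proof.* By truncation and normalization, it suffices to treat a state $\rho$ supported on finitely many number states. Then $\rho=\hat\sigma^{1/2}Y^\dagger Y\hat\sigma^{1/2}$ with $Y$ bounded. The operators $D(\zeta)\otimes T$ span a strongly dense $*$-algebra. By Kaplansky's density theorem, this algebra contains a bounded sequence $Y_j$ that converges strongly to $Y$. Hence $Y_j\hat\sigma^{1/2}\to Y\hat\sigma^{1/2}$ in Hilbert–Schmidt norm. The regular operators $\hat\sigma^{1/2}(Y_j^\dagger Y_j+1/j)\hat\sigma^{1/2}$ therefore converge to $\rho$ in trace norm. They are bounded by a fixed multiple of $\hat\sigma$, so their photon numbers converge. Normalizing them proves the claim. ∎

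For $\rho$ satisfying (10), operator monotonicity of the logarithm shows that $K(\rho)=\log\rho-\log\hat\sigma$ is bounded, with $\log c_1\le K(\rho)\le\log c_2$. Put $\Delta(\rho)=\operatorname{Tr}\rho K(\rho)$. Call $X$ *dominated* if $X=\hat\sigma^{1/2}X_0\hat\sigma^{1/2}$ with $X_0$ bounded. By (10), either factor $\hat\sigma^{1/2}$ may then be replaced by $\rho^{1/2}$, with a different bounded $X_0$. It follows from (6) that $J_s(X|\rho)$ is bounded in $s$.

**Lemma 7.** *Fix $c_1,c_2$, and consider operators satisfying (10).*

*(a) The function $\Delta$ is continuous in trace norm. Along a differentiable path, its derivative is $\operatorname{Tr}\dot\rho\,(K(\rho)+1)$.*

*(b) On a finite-dimensional space of dominated self-adjoint directions, $\Delta$ has bounded continuous second derivatives. Its second derivative in the direction $Y$ is $\int J_s(Y|\rho)$.*

*(c) If $\rho$ is regular, then $-\operatorname{Tr}(\mathcal L_i\rho)K(\rho)=\int J_s(\nabla_i\rho|\rho)/(N_i+s)$.*

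*Proof.* (a) Klein's inequality gives
$$\operatorname{Tr}(\rho'-\rho)(K(\rho)+1)\le\Delta(\rho')-\Delta(\rho)\le\operatorname{Tr}(\rho'-\rho)(K(\rho')+1).$$
In the weak sense, $K(\rho)=\int_0^\infty[(\hat\sigma+r)^{-1}-(\rho+r)^{-1}]\,dr$. Between number states, the integrand is uniformly bounded by (10), and is $O(r^{-2})$ for large $r$. Dominated convergence and the uniform bound on $K$ show that $K(\rho')\to K(\rho)$ in the weak-$*$ topology as $\rho'\to\rho$. The claim follows.

(b) Let $Y,Y'$ be dominated and self-adjoint, and put $\rho_\epsilon=\rho+\epsilon Y$. Then
$$\operatorname{Tr}Y'[K(\rho_\epsilon)-K(\rho)]=\epsilon\int_0^\infty\operatorname{Tr}Y'(\rho+r)^{-1}Y(\rho_\epsilon+r)^{-1}\,dr .$$
For small $\epsilon$, write $Y=\rho^{1/2}Y_0\rho_\epsilon^{1/2}$ and $Y'=\rho_\epsilon^{1/2}Y_0'\rho^{1/2}$, with uniformly bounded $Y_0,Y_0'$. By Cauchy–Schwarz and the min-max principle, the integrand is bounded by a constant times $\operatorname{Tr}[2c_2\hat\sigma/(2c_2\hat\sigma+r)]^2$. This is integrable in $r$. Dominated convergence gives existence, continuity, and boundedness of the second derivatives. Their value follows from (6) and
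$$\int_0^\infty\frac{dr}{(p_j+r)(p_l+r)}=\int_0^1\frac{ds}{sp_j+(1-s)p_l}.$$

(c) Drop the index $i$. In the eigenbasis of $\rho$, we have $(\nabla\rho)_{jl}=a_{jl}\delta_{jl}^*$, where $\delta_{jl}^*$ denotes the real number $(N+1)p_l-Np_j$. Direct evaluation gives
$$-\operatorname{Tr}(\mathcal L\rho)\log\rho=\sum_{j,l}|a_{jl}|^2\delta^*_{jl}\log\frac{p_l}{p_j},\qquad \operatorname{Tr}(\mathcal L\rho)\log\hat\sigma=\sum_{j,l}|a_{jl}|^2\delta^*_{jl}\log\frac{N+1}N .$$
These traces and sums converge absolutely. Indeed, $\log\rho$ differs from $\log\hat\sigma$ by a bounded operator, and both $\rho$ and $\rho^{1/2}\le\sqrt{c_2}\,\hat\sigma^{1/2}$ have finite photon-number moments of every order. Add the two sums, and use
$$\delta^*_{jl}\int_0^1\frac{ds}{(N+s)(sp_j+(1-s)p_l)}=\log\frac{(N+1)p_l}{Np_j}.\qquad∎$$

## Appendix B. Proof of Theorem 3

Until Subsection E, assume that $\nu,\theta>0$ for every Gaussian channel. Fix $\kappa>0$, and drop it from the notation for $\Phi$ and $\varphi$.

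### A. The Environment

Fix one mode with input $\sigma_N$, where $N>0$. Consider the operators $\ell=x_0a+x_1v_1+x_2v_2^\dagger$ with real coefficients. They carry the quadratic forms
$$[\ell,\ell^\dagger]=x_0^2+x_1^2-x_2^2,$$
$$\Gamma_s(\ell)=\langle\ell^\dagger\ell\rangle+s[\ell,\ell^\dagger]=(N+s)x_0^2+sx_1^2+(1-s)x_2^2 .$$
The environment is generated by the operators $\ell$ with $[\ell,b^\dagger]=0$, that is, by the plane
$$\sqrt\tau\,x_0+\sqrt\theta\,x_1-\sqrt\nu\,x_2=0 . \tag{12}$$
On this plane, the commutator form has signature $(1,1)$ and $\Gamma_{1/2}$ is positive definite. Diagonalizing both forms gives a basis $e_1,e_2^\dagger$, where $e_1$ and $e_2$ are canonical modes. Their state is a product of thermal states, with photon numbers that we denote by $n_1$ and $n_2$. Both are positive, because neither $v_1$ nor $v_2^\dagger$ lies in the plane (12).

Let $t_1$ and $t_2$ be the $x_0$-coordinates of $e_1$ and $e_2^\dagger$. We compute the maximum of $x_0^2/\Gamma_s(\ell)$ over the plane in two ways. In the diagonal basis, $\Gamma_s(e_1)=n_1+s$ and $\Gamma_s(e_2^\dagger)=n_2+1-s$. In the original coordinates, the minimum of $sx_1^2+(1-s)x_2^2$ under (12) with $x_0=1$ is $q(s)$. Hence
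$$\frac{t_1^2}{n_1+s}+\frac{t_2^2}{n_2+1-s}=f_E(s). \tag{13}$$

Let $\sigma^S$ be the state of $S\in\{A,B,E\}$ for the input $\sigma_N$, and put $h_A=g$. For any other input $\rho$, with mean photon number $\bar n$, the photon numbers of $b,e_1,e_2$ change by $\tau,t_1^2,t_2^2$ times $\bar n-N$. Together with (13), this gives
$$-\operatorname{Tr}\rho^S\log\sigma^S=h_S(N)+(\bar n-N)\int f_S . \tag{14}$$
For $\rho=\sigma_{\bar n}$, the left side is at least $h_S(\bar n)$, with equality at $\bar n=N$. This proves (5).

Finally, (8) shows that
$$\mathcal N(\sigma_N[z])=\sigma_{N_B}[\sqrt\tau\,z],\qquad\mathcal N^c(\sigma_N[z])=\sigma_{n_1}[t_1z]\otimes\sigma_{n_2}[-t_2\bar z]. \tag{15}$$

### B. Comparison of the Weights

**Lemma 8.** *Suppose that $N>0$ and $\varphi'(N)\le0$, and put $\mu=1/(N+1)$. Let $J^A_s,J^B_s,J^E_s$ be as in Lemma 5, for any isometry, with faithful $\rho^A,\rho^B,\rho^E$, and suppose that they are bounded in $s$. Then*
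$$\kappa\int(f_B-\mu)J^B_s+\int(f_E-\mu)J^E_s\le\int(f_A-\mu)J^A_s .$$

*Proof.* From (4),
$$f_A(s)-\mu=\mu\,\frac{1-s}{N+s}\ge0,\qquad f_B(s)-\mu=\mu\,\frac{1-\theta-s}{N_B+s}.$$
If $\theta\ge1$, the $B$ term is nonpositive, and the claim follows from $f_E\le f_A$ and $J^E_s\le J^A_s$.

Suppose that $\theta<1$, and let $\eta=1-\theta=\tau-\nu$. Multiply the first inequality of Lemma 5 by $f_A(r)-\mu$, and integrate over $r$. This gives
$$\int(f_A-\mu)J^A_s\ \ge\ \mu\int_0^\eta\frac{\eta-s}{\eta N+s}\,J^B_s\,ds+\int_0^\theta\big(f_A(s/\theta)-\mu\big)J^E_s\,ds . \tag{16}$$

*The environment term.* Clearing denominators shows that $q(s)\ge\eta s/\theta$ for $s\le\theta$, and that $q(s)\ge1-s$ for $s\ge\theta$. Thus $f_E(s)\le f_A(s/\theta)$ in the first range, and $f_E(s)\le\mu$ in the second. The last integral in (16) is therefore at least $\int(f_E-\mu)J^E_s$.

*The output term.* Since $f_B\le\mu$ for $s\ge\eta$, it remains to show that $\int u\,v\ge0$, where
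$$u(s)=\max\{\eta-s,0\}\,J^B_s,\qquad v(s)=\frac1{\eta N+s}-\frac\kappa{N_B+s}.$$
The function $u$ is nonnegative and nonincreasing, because both $(1-s)J^B_s$ and $\max\{\eta-s,0\}/(1-s)$ are.

The bound $q(s)\le\tau s/\theta$ gives $f_E\ge\theta f_A/(\theta+\tau)$. Since $\theta+\tau=1+\nu\ge1$, we get $f_A-f_E\le\tau f_A$. The hypothesis $\varphi'(N)\le0$ now yields
$$\kappa\tau\int\frac1{N_B+s}\le\int(f_A-f_E)\le\tau\int\frac1{N+s}\le\tau\int\frac1{\eta N+s}.$$
Hence $\int v\ge0$. Because $N_B\ge\eta N$, the function $v$ changes sign at most once, from positive to negative. If it changes sign at $s_0$, then $\int uv\ge u(s_0)\int v\ge0$. Otherwise $v\ge0$ throughout. ∎

### C. The Measurement Flow

Let $\mathcal K$ be a tensor product of $k$ phase-insensitive channels and $\mathcal M$. From now on, $A$, $B$, and $E$ denote its complete input, output, and environment. Restrict the finite-dimensional parts of $B$ and $E$ to the supports of $\mathcal M(\mathbb 1)$ and $\mathcal M^c(\mathbb 1)$.

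For each mode $i$, let $N_i>0$ satisfy $\varphi_i'(N_i)\le0$. We will show that every state $\rho$ with finite mean photon numbers $\bar n_i$ satisfies
$$\Phi_{\mathcal K}(\rho)-\sum_{i=1}^k\big[\varphi_i(N_i)+\varphi_i'(N_i)(\bar n_i-N_i)\big]\ \ge\ \check\Phi_{\mathcal M}(\rho_{A'}). \tag{17}$$
By Lemma 6, continuity of the entropy, and lower semicontinuity of $\check\Phi_{\mathcal M}$, we may assume that $\rho=\sum_z\sigma[z]\otimes T_z$ is regular.

Put $\mu_i=1/(N_i+1)$. For $0\le t\le1$ and $w\in\mathbb C^k$, define
$$\rho_{t,w}=\sum_z\exp\Big(\sum_i\big[\bar w_iz_i-w_i\bar z_i+t\mu_i|z_i|^2\big]\Big)\,\sigma[\sqrt{1-t}\,z]\otimes T_z . \tag{18}$$
Let $\mathbb E_t$ denote expectation over independent circular complex Gaussians $w_i$ with $\mathbb E_t|w_i|^2=t\mu_i$.

For $t>0$, the operator (18) arises from a measurement. Mix each input mode with a fresh copy of $\sigma_{N_i}$, on a beam splitter of transmissivity $1-t$. This sends $\sigma[z]\otimes\sigma$ to $\sigma[\sqrt{1-t}\,z]\otimes\sigma[\sqrt t\,z]$. Project the second port onto a coherent state $|y\rangle$, and divide by $\langle y|\sigma|y\rangle$. By (8),
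$$\frac{\langle y|\sigma[z]|y\rangle}{\langle y|\sigma|y\rangle}=\exp\Big(\sum_i\mu_i\big[\bar y_iz_i-y_i\bar z_i+|z_i|^2\big]\Big),$$
so the result is (18) with $w_i=\mu_i\sqrt t\,y_i$.

Thus $\rho\mapsto\rho_{t,w}$ is completely positive and fixes $\hat\sigma$. The bounds (10) therefore hold for $\rho_{t,w}$ with constants independent of $t$ and $w$. By (15), the marginals $\rho^B_{t,w}$ and $\rho^E_{t,w}$ are regular with respect to their own thermal states, again with uniform constants.

For a regular operator $\omega$ with trace $p$, let $\tilde\Delta(\omega)=\Delta(\omega)-p\log p=p\,\Delta(\omega/p)$. Define
$$\Lambda(\omega)=\tilde\Delta(\omega^A)-\kappa\tilde\Delta(\omega^B)-\tilde\Delta(\omega^E),\qquad F(t)=\mathbb E_t\Lambda(\rho_{t,w}).$$
By Lemma 7(a), $F$ is continuous on $[0,1]$. By (14), $F(0)$ is the left side of (17).

At $t=1$, we have $\rho_{1,w}=\sigma\otimes T(w)$, where $T(w)>0$ and $\mathbb E_1T(w)=\sum_zT_z=\rho_{A'}$. Jensen's inequality gives
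$$F(1)=\mathbb E_1\Big[\operatorname{Tr}T(w)\cdot\Phi_{\mathcal M}\Big(\frac{T(w)}{\operatorname{Tr}T(w)}\Big)\Big]\ge\check\Phi_{\mathcal M}(\rho_{A'}).$$
It remains to prove that $F'(t)\le0$ for $0<t<1$.

### D. The Derivative

Write $\omega=\rho_{t,w}$, $p=\operatorname{Tr}\omega$, and $X_i=\nabla_i\omega$. Let
$$\mathsf H=\partial_t+\sum_i\mu_i\partial_{w_i}\partial_{\bar w_i}.$$
This operator annihilates the exponential factors in (18). By (9) and (15), for each $S\in\{A,B,E\}$,
$$(1-t)\,\mathsf H\omega^S=\mathcal L^S\omega^S,\qquad\sqrt{1-t}\;\partial_{\bar w_i}\omega^S=X_i^S, \tag{19}$$
where $\mathcal L^S$ is the sum of the generators $\mathcal L$ over the modes of $S$.

By (11) and (15), the operator $\nabla$ of the $i$th output mode maps $\omega^B$ to $\sqrt{\tau_i}\,X_i^B$. Those of the two associated environment modes map $\omega^E$ to $t_{i,1}X_i^E$ and $t_{i,2}(X_i^E)^\dagger$. Now combine Lemma 7(c), the identity $J_s(X^\dagger|\cdot)=J_{1-s}(X|\cdot)$, and (13). In all three cases, we obtain
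$$-\operatorname{Tr}(\mathcal L^S\omega^S)K(\omega^S)=\sum_i\int f_{S,i}(s)\,J_s(X_i^S|\omega^S). \tag{20}$$

At fixed $t$, the operator $\omega^S$ varies in a finite-dimensional space of dominated operators, with bounded derivatives in $w$. Lemma 7(a) and (b) thus justify the chain rule. Using (19), (20), and $\operatorname{Tr}\mathcal L^S\omega^S=0$, we get
$$(1-t)\,\mathsf H\Delta(\omega^S)=-\sum_i\int(f_{S,i}-\mu_i)\,J_s(X_i^S|\omega^S),$$
$$(1-t)\,\mathsf H(p\log p)=\sum_i\mu_i\frac{|\operatorname{Tr}X_i|^2}p .$$
Put $J^S_{i,s}=J_s((X_i^\circ)^S|\omega^S)$. By (7) and (5),
$$(1-t)\,\mathsf H\Lambda(\omega)=\sum_i\Big[\kappa\!\int(f_{B,i}-\mu_i)J^B_{i,s}+\int(f_{E,i}-\mu_i)J^E_{i,s}-\int(f_{A,i}-\mu_i)J^A_{i,s}+\varphi_i'(N_i)\frac{|\operatorname{Tr}X_i|^2}p\Big].$$
Apply Lemma 8 with the Stinespring isometry of the whole channel $\mathcal K$ and with $X=X_i^\circ$. Together with $\varphi_i'(N_i)\le0$, it shows that every summand is nonpositive.

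The function $\Lambda(\rho_{t,w})$, its $t$-derivative, and its first two $w$-derivatives are bounded in $w$, locally uniformly in $t\in(0,1)$. The Gaussian density $\gamma_t$ of $w$ satisfies $\partial_t\gamma_t=\sum_i\mu_i\partial_{w_i}\partial_{\bar w_i}\gamma_t$. Differentiating under the integral and integrating by parts gives
$$F'(t)=\mathbb E_t\,\mathsf H\Lambda(\rho_{t,w})\le0 .$$
This proves (17).

### E. Completion of the Proof

For part (b), apply (17) with $k=1$, a trivial $\mathcal M$, $\kappa=\kappa(N)$, and an arbitrary thermal input.

For part (a), note that $\varphi'(N)\to-\infty$ as $N\to0$. Indeed, $\int f_B\le\tau/\nu$, whereas
$$\int(f_A-f_E)\ \longrightarrow\ \int\frac{q(s)}{s\,(s+q(s))}=\infty .$$
Hence a minimizer $N_l$ of $\varphi_l$ on $[0,P_l]$ is positive. It satisfies $\varphi_l'(N_l)\le0$, with equality unless $N_l=P_l$. Use $N_l$ in (17) for all $n$ copies of $\mathcal N_l$, and average over the ensemble. For each $l$, the linear terms then have a nonnegative sum, by the photon constraint. Convexity of $\check\Phi_{\mathcal M}$ gives part (a).

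Finally, suppose that $\nu\theta=0$ for some of the channels. Replace each $\nu$ by $\nu+\epsilon$, which also increases $\theta$ by $\epsilon$, and let $\epsilon\to0$. The channel (1) is dilated by a beam splitter of transmissivity $\tau/(1+\nu)$, followed by a two-mode squeezer of gain $1+\nu$. These unitaries are strongly continuous in $\nu$, and the output photon numbers stay bounded. So all entropies converge, and $\varphi$ converges uniformly on bounded intervals. By bounded convergence in (4), the identities (5) and the value $\kappa(N)$ also pass to the limit. Both parts of the theorem follow. ∎

## Appendix C. Proof of Theorems 1 and 2

### A. Achievability Proof

Fix $0<N<P$, and rates strictly below the two bounds in (3). The rest of the region follows by taking the closure. We combine two codes, in the manner of the superposition code of [1].

*Guaranteed message.* Consider the classical-quantum channel $x\mapsto D(\sqrt\tau x)\sigma_{N_B}D(\sqrt\tau x)^\dagger$, with codewords satisfying $\|x^n\|^2\le n(P-N)$. Its capacity is $h_B(P)-h_B(N)$ [18]. Choose a code $\{x^n(m)\}$ of rate $R$ with maximal error probability $\epsilon_n\to0$.

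*Excess message.* We use position-based coding [19]. Let $\psi_{AG}$ be the two-mode squeezed vacuum with marginal $\sigma_N$, and let $\omega_{BG}=(\mathcal N\otimes\mathrm{id})(\psi)$. Alice and Bob share $M'=\lceil e^{nR'}\rceil$ copies of $\psi^{\otimes n}$, and Alice sends her half of copy $m'$. For any test $0\le T\le\mathbb 1$, the Hayashi–Nagaoka inequality [21] gives a decoder with error probability at most
$$2\operatorname{Tr}(\mathbb 1-T)\omega_{BG}^{\otimes n}+4M'\operatorname{Tr}T(\omega_B\otimes\omega_G)^{\otimes n}.$$
By the quantum Stein lemma [22], this can be made to vanish if
$$R'<I(B;G)_\omega=g(N)+h_B(N)-h_E(N).$$
The finite-dimensional versions of these results suffice. Bob may first truncate each mode by a local channel, and lower semicontinuity of the mutual information makes the resulting loss arbitrarily small.

*Combined code.* To send $(m,m')$, Alice displaces her half of copy $m'$ by $x^n(m)$. The input has at most $nP$ photons on average. The state of $B^n$ alone is exactly the output state of the first code, so Bob recovers $m$ with error probability at most $\epsilon_n$.

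If Bob has the assistance, he performs the same measurement first. By the gentle measurement lemma [23], the branch with the correct outcome is within $2\sqrt{\epsilon_n}$ of the original state in trace norm. He then undoes the displacement and decodes $m'$. Both error probabilities vanish.

For Theorem 2, use separate codes on the separate channels.

### B. Converse Proof

Consider a sequence of codes with vanishing errors and uniform messages $M,M'$. Let $\mathcal K_n$ denote $n$ uses of the channel. Let $\rho_m$ be the input state given $m$, averaged over $m'$. Fano's inequality and the Holevo bound give
$$nR\le I(M;B^n)+o(n),\qquad nR'\le I(M';B^nG_B|M)+o(n).$$
The state of $G_B$ does not depend on the messages, and $M'G_B$ extends $\rho_m$ when $M=m$. Hence
$$I(M';B^nG_B|M)\le I(M'G_B;B^n|M)\le\mathbb E\,I(\rho_M,\mathcal K_n).$$
These steps do not require $G_B$ to have finite entropy. The first holds because the average state minimizes the average relative entropy, and the second is data processing. For every $\kappa>0$, we obtain
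$$n\big[(1+\kappa)R+R'\big]\le(1+\kappa)H(B^n)-\mathbb E\,\Phi^\kappa_{\mathcal K_n}(\rho_M)+o(n). \tag{21}$$

*Theorem 1.* Denote the two upper bounds in (3) by $r(N)$ and $r^*(N)$. The photon constraint gives $H(B^n)\le nh_B(P)$. Thus (21) and Theorem 3 imply that
$$(1+\kappa(N))\,\big(R-r(N)\big)+R'\le r^*(N)\qquad\text{for all }0<N\le P .$$
If $R<r(0)$, choose $N$ with $r(N)=R$. Then $R'\le r^*(N)$. If $R\ge r(0)$, then $R-r(N)+R'\le r^*(N)$ for all such $N$. Letting $N\to0$ gives $R=r(0)$ and $R'=0$. In both cases, $(R,R')\in\mathcal R(\mathcal N,P)$.

*Theorem 2.* Pass to a subsequence along which the mean photon number per use of each $\mathcal N_l$ converges, to $P_l$. Then $\sum_lP_l\le P$. Let $\mathcal S$ be the Minkowski sum in the theorem for this allocation.

Fix $\delta>0$. For large $n$, apply Theorem 3(a) with budgets $P_l+\delta$ and with $\mathcal M^{\otimes n}$ in place of $\mathcal M$. Bound $H(B^n)$ by subadditivity. If $\rho'$ is the average input of $\mathcal M^{\otimes n}$, then (21) becomes
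$$(1+\kappa)R+R'\le\sum_l\Big[(1+\kappa)h_{B,l}(P_l+\delta)-\min_{0\le N\le P_l+\delta}\varphi_l^\kappa(N)\Big]+\frac1n\Big[(1+\kappa)H(\mathcal M^{\otimes n}(\rho'))-\check\Phi^\kappa_{\mathcal M^{\otimes n}}(\rho')\Big]+o(1).$$
As $\delta\to0$, the $l$th bracket tends to the maximum of $(1+\kappa)R+R'$ over $\mathcal R(\mathcal N_l,P_l)$. By (2), applied to an ensemble that attains $\check\Phi^\kappa_{\mathcal M^{\otimes n}}(\rho')$, the term for $\mathcal M$ is at most the corresponding maximum over $\mathcal C(\mathcal M)$. So $(R,R')$ satisfies the supporting inequality of $\mathcal S$ in every direction $(1+\kappa,1)$. By taking limits, it does so in every direction $(\alpha,\beta)$ with $\alpha\ge\beta\ge0$.

By Theorem 1, each summand of $\mathcal S$ is a capacity region or the single point $(0,0)$. Hence $\mathcal S$ is compact and convex, and is closed under decreasing the rates and under $(R,R')\mapsto(0,R+R')$. For $\beta\ge\alpha\ge0$, its support function therefore equals $\beta\max_{\mathcal S}(R+R')$, and the supporting inequality follows from the one in the direction $(1,1)$. All supporting inequalities with nonnegative coefficients hold, so $(R,R')\in\mathcal S$. ∎
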